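\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}

\title{Characterization of non-degenerate Markov exchangeable\\ linearly reinforced walks on finite undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linearly reinforced walk crosses the edges of a graph with probabilities proportional to their weights, and each crossing adds a fixed but arbitrary vector to the weights of all edges. We determine which of these walks on a finite connected undirected graph are mixtures of Markov chains. We assume non-degeneracy: no step, and no step followed by its reversal, has a constant predictive probability. Such a walk is a mixture of Markov chains exactly when two conditions hold. The edges are grouped into colors that are reinforced as in a P\'olya urn, with some draws possibly spread over two steps, and the total weight at a state counts the departures from a block of states. We then show that, between certain jumps, the colors follow a \emph{gated} edge-reinforced walk, assembled from networks of three explicit kinds. Two kinds account for the $*$-edge-reinforced walk and the walk in a Dirichlet environment. The third is a directed network inserted between two vertices of an edge-reinforced walk. It gives Markov exchangeable walks that appear to be new.
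\end{abstract}

\section{Introduction}

The edge-reinforced random walk (ERRW) of Coppersmith and Diaconis \cite{CD} does for Markov chains what the P\'olya urn does for independent trials. Each edge of an undirected graph has a weight, which grows by one whenever the edge is crossed, and
\begin{equation}\label{eq:errw}
\mathbb{P}(X_{n+1}=y\mid X_0,\ldots,X_n)\ \propto\ a_{\{x,y\}}+N_{xy}+N_{yx}\qquad\text{on }\{X_n=x\},
\end{equation}
where $N_{xy}$ counts the past steps from $x$ to $y$. The probability of a path depends only on its transition counts. By the theorem of Diaconis and Freedman \cite{DF}, the walk on a finite graph is therefore a mixture of Markov chains, and its mixing measure is a conjugate prior for reversible chains \cite{DR}.

Two other linear rules are well known to have this property. Reinforcing directed edges gives independent P\'olya urns, or equivalently a walk in a Dirichlet environment \cite{ES}. The $*$-ERRW of Bacallado, Sabot and Tarr\`es \cite{BST}, which grew out of Bacallado's priors for reversible chains of higher order \cite{Ba}, reinforces $(x,y)$ together with $(y^*,x^*)$ for an involution $*$ of the states. There are also characterizations of single models by sufficientness postulates. Zabell \cite{Za} treats Dirichlet rows, Rolles \cite{Ro} the ERRW, and Zeng \cite{Ze} its continuous-time counterpart. These results prescribe in advance which local statistics a prediction may use.

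For exchangeable sequences, Sariev and Savov \cite{SS} took a different approach. They left the reinforcement kernel $R$ of a measure-valued P\'olya urn arbitrary and asked what exchangeability forces on it. Outside the i.i.d.\ case, the urn must be balanced and $R$ must be a conditional distribution, as Berti et al.\ \cite{Be} had tentatively conjectured; see \cite{CSS} for extensions. With finitely many colors, the conclusion is that the process is a classical P\'olya urn on blocks of colors.

Here we ask the same question for Markov chains. A crossing may change the weight of any edge, near or far, by any amount that keeps the weights positive. The graph is finite, connected and undirected, and we assume that no step and no round trip along an edge has a constant predictive probability. Under these assumptions, Theorem \ref{thm:form} gives a necessary and sufficient condition for the walk to be a mixture of Markov chains. It consists of a block structure for the reinforcement and a balance condition, in parallel with \cite{SS}.

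The balance condition now has many solutions, and Theorem \ref{thm:structure} describes them. Between certain jumps, the walk projects onto an ERRW whose vertices may carry \emph{gates}, each of which admits the walker on one of two sides. The gates are organized in networks of three kinds. The known models use two of these. The third kind produces, for example, a Markov exchangeable walk on eight states that is not a $*$-ERRW (Example \ref{ex:new}).

The proof starts from unique factorization, as in the Ore--Sato theory of hypergeometric terms \cite{AP}. Its main step is a conservation law. We attach a vector to each state and show that its length depends only on the block of the state, for a whole family of Euclidean norms at once. Varying the norm then forces the gates to exist.

Section \ref{sec:model} defines the walks, Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves them. Section \ref{sec:discussion} lists what remains open.

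\section{The model}\label{sec:model}

\subsection{Preliminaries}

Let $G$ be a finite connected undirected graph on a set $\X$ of \emph{states}, with loops and parallel edges allowed. We describe it by its set $E$ of directed edges. An edge $e$ leads from $e^-$ to $e^+$ and has a reversal $\bar e$. The closed path $e\bar e$ is a \emph{round trip}.

A walk starts at a fixed state $x_0$ and crosses edges $e_1,e_2,\ldots$, so that $X_n=e_n^+$. We write $N=(N_e)_{e\in E}$ for the current crossing counts. For $A\subseteq E$ and $S\subseteq\X$, put
\[N_A=\sum_{e\in A}N_e,\qquad N_S=\sum_{e^-\in S}N_e.\]
Thus $N_S$ counts the steps taken from states of $S$. The walk is \emph{Markov exchangeable} if paths from $x_0$ with the same counts have the same probability. Every mixture of Markov chains has this property.

\begin{theorem}[Theorem 7 in \cite{DF}]\label{thm:DF}
If a Markov exchangeable walk returns to $x_0$ infinitely often a.s., then there are random transition probabilities $(\tilde P_e)_{e\in E}$ given which it is a Markov chain.
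\end{theorem}

Parallel edges are reduced to the setting of \cite{DF} by placing a new state in the middle of each directed edge.

\subsection{Linearly reinforced walks}

A walk is \emph{linearly reinforced} if, for every $e$ with $e^-=X_n=x$,
\begin{equation}\label{eq:rule}
\mathbb{P}(e_{n+1}=e\mid e_1,\ldots,e_n)=p_e(N):=\frac{w_e(N)}{W_x(N)},\qquad w_e(N)=\alpha_e+\sum_{f\in E}N_fR_f(e),
\end{equation}
where $W_x=\sum_{e^-=x}w_e$. The numbers $\alpha_e$ and $R_f(e)$ are real, and we require only that $w_e>0$ after every path from $x_0$ to $e^-$. Multiplying all weights at one state by a positive constant does not change the law. Lemma \ref{lem:mix} shows that such a walk is Markov exchangeable if and only if it is a mixture of Markov chains.

The walk is \emph{non-degenerate} if, for every edge $e$, neither $p_e$ nor the predictive probability of the round trip $e\bar e$ is constant over the paths from $x_0$ to $e^-$. For a mixture of Markov chains, this says that the prior fixes neither $\tilde P_e$ nor $\tilde P_e\tilde P_{\bar e}$. The condition plays the part of the non-null assumption in \cite{SS}. It excludes leaves, but a visit to a leaf can be recorded as a loop.

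\begin{definition}\label{def:colored}
A linearly reinforced walk is \emph{colored} if there are
\begin{itemize}
\item a set $\Y\subseteq\X$ of \emph{relay states}, with no edge from $\Y$ to $\Y$,
\item a partition of the edges that do not end in $\Y$ into \emph{colors} $A$,
\item positive constants $a_A$ and $c_e$,
\end{itemize}
such that, with $\xi_A=a_A+N_A$,
\begin{equation}\label{eq:colored}
w_e=c_e\xi_A\quad\text{for }e\in A,\qquad w_e=c_eW_y\quad\text{for }e^+=y\in\Y.
\end{equation}
Here $W_y$ is the linear function of $\xi$ given by the first formula. The walk is \emph{balanced} if, in addition, $\X\setminus\Y$ is partitioned into \emph{sites} $S$ and there are constants $b_S$ such that
\begin{equation}\label{eq:balance}
W_x=b_S+N_S\qquad\text{whenever the walk is at }x\in S.
\end{equation}
\end{definition}

A \emph{move} is a path between two non-relay states that consists of one edge, or of two edges through a relay state. Each move has exactly one colored edge, which gives it its color.

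A relay state only spreads one draw over two steps. For instance, let $x$ carry two loops and be joined to $y$ by two parallel edges. Give the loops the weights $\xi_1/2$ and $2\xi_2/3$, the edges from $y$ to $x$ the weights $\xi_1/2$ and $\xi_2/3$, and each edge from $x$ to $y$ the weight $W_y/2$. Then $W_x=\xi_1+\xi_2$, and the colors of the moves form a classical P\'olya urn.

\subsection{Gated walks}

Let $\Gamma$ be a finite connected multigraph with a root. Anticipating their role, we call its vertices \emph{sites} and its edges \emph{colors}. A color $A$ has two \emph{ends}, which for a loop lie at the same site. It has a weight $\xi_A$, which starts at $a_A>0$ and grows by one at each crossing. An end has the weight of its color.

A \emph{network} is a connected set $\C$ of colors with a \emph{gate} at some of its sites. A gate at $S$ assigns a sign to each end of $\C$ at $S$, with both signs occurring. Its \emph{charge} $q_S$ is the weight of the positive ends minus the weight of the negative ends. Let $q$ be the vector of charges of $\C$. Let $\delta_S$ be the unit vector at $S$, with $\delta_S=0$ if $\C$ has no gate at $S$.

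Two distinct sites are \emph{joined outside} $\C$ if some path between them uses no color of $\C$. We call $\C$ \emph{directed} if all its sites have gates and the two ends of each of its colors have opposite signs. We admit three kinds of network, each with a \emph{pivot} vector $\gamma$:
\begin{enumerate}
\item[(a)] No gated site is joined outside $\C$ to another site of $\C$, and $\gamma=0$.
\item[(b)] $\C$ is directed, exactly one pair $S_1,S_2$ of its sites is joined outside $\C$, and $\gamma=\frac12(\delta_{S_1}+\delta_{S_2})$.
\item[(c)] $\C$ is directed, no two of its sites are joined outside $\C$, and $\gamma$ is any real vector with sum $1$.
\end{enumerate}
The walk will maintain, at each site $S$ of $\C$, the relation
\begin{equation}\label{eq:charge}
q=\varepsilon(\gamma-\delta_S)\qquad\text{for some }\varepsilon\in\{-1,1\}.
\end{equation}

\begin{definition}\label{def:gated}
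Take networks of kinds (a)--(c) with disjoint sets of colors. Suppose that the initial charges of each network satisfy \eqref{eq:charge} for one of its sites that is the root or is joined to the root outside that network.

The \emph{gated walk} starts at the root. It leaves its current site $S$ through an end chosen with probability proportional to its weight times its \emph{rate}. An end that belongs to no gate has rate $1/2$. In a gate, the ends with the sign $\varepsilon$ of \eqref{eq:charge} have rate $1$ and the others have rate $0$. If $\gamma=\delta_S$, so that $\varepsilon$ is undetermined, the two sides have rates $(1\pm t)/2$, where the \emph{bias} $t\in[-1,1]$ may change from visit to visit.
\end{definition}

In kinds (a) and (b) the rule simply opens the lighter side of each gate.

\begin{proposition}\label{prop:gated}
Relation \eqref{eq:charge} holds whenever a gated walk is at a site $S$ of the network. The sum of weight times rate over all ends at $S$ is then $b_S+N_S$, where $N_S$ counts the earlier steps from $S$,
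\begin{equation}\label{eq:b}
b_S=\frac12\Bigl(\deg_S+\one\{S\ne\mathrm{root}\}-\sum_{\text{gates at }S}(1-\gamma_S)\Bigr),
\end{equation}
and $\deg_S$ is the initial weight of all ends at $S$. The same holds at sites in no network. If the biases are functions of the site and the charges, then the walk is Markov exchangeable on the finite set of pairs (site, charges).
\end{proposition}

\begin{example}[Known models]\label{ex:known}
With no networks, the gated walk is the ERRW \eqref{eq:errw}. If $\Gamma$ is a single network of kind (c) and $\varepsilon=1$ throughout, it is the walk with reinforcement of directed edges.

For the $*$-ERRW, take the sets $\{x,x^*\}$ as sites and the pairs $\{(x,y),(y^*,x^*)\}$ as colors. A site with $x\neq x^*$ has a gate that separates the edges out of $x$ from the edges out of $x^*$. The networks are of kind (a), and \eqref{eq:charge} is the divergence condition (1.2) of \cite{BST}.
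\end{example}

\section{Main results}\label{sec:results}

\subsection{Form of the reinforcement}

We write $(a)_n=a(a+1)\cdots(a+n-1)$.

\begin{theorem}\label{thm:form}
A non-degenerate linearly reinforced walk on a finite connected undirected graph is Markov exchangeable if and only if it has the law of a balanced colored walk. In that case, a path from $x_0$ to $x$ with counts $N$ has probability
\begin{equation}\label{eq:path}
\prod_ec_e^{N_e}\cdot\frac{\prod_A(a_A)_{N_A}}{\prod_S(b_S)_{N_S}}\cdot\frac{h_x(\xi)}{h_{x_0}(a)},
\end{equation}
where $h_x=W_x$ for $x\in\Y$ and $h_x=1$ otherwise.
\end{theorem}

\begin{remark}
Without relay states, \eqref{eq:colored} says that $R$ can be taken block-diagonal, with identical rows in each block. This is the form found in \cite{SS} for $k$-color urns, now on the space of transitions. In all cases $R$ can be taken non-negative, so removing weight yields no further non-degenerate examples.
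\end{remark}

\subsection{Structure of balanced walks}

Condition \eqref{eq:balance} is implicit, and in principle it allows a color to be shared by many sites in arbitrary proportions. The next theorem shows how little freedom there is.

\begin{theorem}\label{thm:structure}
Consider a balanced colored walk on a finite connected undirected graph. Its colors are the edges of a multigraph $\Gamma$ on its sites, with the following properties.
\begin{enumerate}
\item[(i)] A move of color $A$ leads from one end of $A$ to the other, with one exception. If $A$ is a loop at $S$, the move may lead from $S$ to a different site. We call such a move a \emph{jump}.
\item[(ii)] Take any time at which the walk is not in a relay state. From then up to and including the next jump, the colors are drawn as in a gated walk on the current component of $\Gamma$, started from the current site and weights. The biases are functions of the current state, and the colors of jumps belong to no network.
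\end{enumerate}
\end{theorem}

The destination of a jump is constrained only by \eqref{eq:balance}. If there are no jumps, the whole sequence of colors is a single gated walk. In general we obtain the following factorization.

\begin{corollary}\label{cor:factor}
In Theorem \ref{thm:form}, suppose that $x_0\notin\Y$. Then the middle factor of \eqref{eq:path} is a product over the components of $\Gamma$. On each component, the $a_A$ are the initial weights of a gated walk, and the $b_S$ are given by \eqref{eq:b}.
\end{corollary}

\subsection{Networks with two terminals}

Networks of kind (b) are not needed in Example \ref{ex:known}. They allow one to replace any non-loop edge of an ERRW by a directed network. The walker traverses the network forwards or backwards, and it changes direction each time it passes from one terminal to the other on the outside.

\begin{example}\label{ex:new}
Let $\Gamma$ have the sites $1,2,3,4$ and the root $1$. Let $\C$ consist of the six arcs $(i,j)$ between the sites $1,2,3$, each with a positive end at $i$ and a negative end at $j$. Add three colors $\{1,2\}$, $\{1,4\}$, $\{2,4\}$ outside $\C$. Then $\C$ is of kind (b), with terminals $1$ and $2$. Give the arc $(2,1)$ the initial weight $3/2$ and all other colors the weight $1$. Then $q=\frac12(\delta_2-\delta_1)$, as \eqref{eq:charge} requires.

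There are eight pairs (site, charges), which we denote by $i^\pm$. They form a simple undirected graph $G$ made of four triangles,
\[1^+2^+3^+,\qquad 1^-2^-3^-,\qquad 1^+2^-4^+,\qquad 1^-2^+4^-.\]
A step from site $i$ to site $j$ has weight $\xi_{(i,j)}$ in the first triangle, $\xi_{(j,i)}$ in the second, and $\frac12\xi_{\{i,j\}}$ in the other two. The walk starts at $1^+$. It is non-degenerate, and it is Markov exchangeable by Proposition \ref{prop:gated}.

It is not a $*$-ERRW on $G$ for any involution. Indeed, the law determines the numerator $\xi_{\{1,2\}}$ of the probability of the step $1^+\to2^-$ up to a constant factor. This numerator grows along three closed paths with no directed edge in common: the two orientations of the third triangle and the round trip $1^-2^+1^-$. In a $*$-ERRW, a numerator counts the crossings of at most two directed edges.
\end{example}

\section{Proofs}\label{sec:proofs}

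\begin{proof}[Proof of Proposition \ref{prop:gated}]
Suppose that \eqref{eq:charge} holds at $S$ and that the walk crosses a color of $\C$ to $S'$, entering through an end of sign $\sigma$. If $S$ has a gate, the walk leaves through an end of sign $\varepsilon$; when $\gamma=\delta_S$, we define $\varepsilon$ in this way. The new charge vector is $\varepsilon\gamma+\sigma\delta_{S'}$. This satisfies \eqref{eq:charge} at $S'$ with the sign $-\sigma$, because either $\gamma=0$ or $\sigma=-\varepsilon$.

Colors outside $\C$ leave $q$ unchanged, and they lead to the same site of $\C$ or to one joined to it outside $\C$. In kind (a), two such distinct sites have no gates, so $q=0$. In kind (b), $\gamma-\delta_{S_1}=-(\gamma-\delta_{S_2})$. Thus \eqref{eq:charge} is preserved.

A gate at $S$ of total weight $g$ contributes $\frac12(g+\varepsilon q_S)=\frac12(g-1+\gamma_S)$ to the sum, and this also holds when $\gamma=\delta_S$. During a visit to $S$, the total weight of the ends at $S$ is $\deg_S+2N_S+\one\{S\neq\mathrm{root}\}$. This gives \eqref{eq:b}. The probability of a path is the product of the rates used, multiplied by $\prod_A(a_A)_{N_A}/\prod_S(b_S)_{N_S}$, and so it depends only on the transition counts.
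\end{proof}

We now fix a linearly reinforced walk and identify a path with its vector of counts. Let $Z\subseteq\mathbb{R}^E$ be the space of circulations and $Z_x$ the affine space of unit flows from $x_0$ to $x$. The closed paths at any one state span $Z$, and this has two consequences. A polynomial identity that holds for all paths from $x_0$ to $x$ holds on $Z_x$. A function on $E$ with zero sum along all closed paths at one state is a gradient $\nabla\phi(e)=\phi(e^+)-\phi(e^-)$.

We regard $w_e$ as an affine function on $Z_{e^-}$. Let $\ell_e$ be its linear part on $Z$, and put $L_x=\sum_{e^-=x}\ell_e$. A closed path can be repeated any number of times and the weights stay positive, so $\ell_e\geq0$ on closed paths. Hence, if $\ell_e\ne0$, then $\ell_e>0$ on strictly positive circulations.

\begin{lemma}\label{lem:mix}
A Markov exchangeable linearly reinforced walk is a mixture of Markov chains with all $\tilde P_e>0$ a.s. If it is non-degenerate, then, for every edge $e$ from $x$ to $y$,
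\begin{enumerate}
\item[(i)] $\ell_e\neq0$;
\item[(ii)] $\ell_e$ is not proportional to $L_x$;
\item[(iii)] we do not have both $\ell_e\propto L_y$ and $\ell_{\bar e}\propto L_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the random set of states visited infinitely often. Conditionally on $\{x\in V\}$ and on the path up to the first visit to $x$, the successive excursions from $x$ are exchangeable. By de Finetti's theorem and the law of large numbers, $N_{\{y\}}/N_{\{x\}}$ has a limit in $(0,\infty]$ for all $x,y\in V$. Interchanging $x$ and $y$ shows that the limit is finite. So every state of $V$ has a positive limiting frequency.

Every path decomposes into a simple path and cycles, so $w_e$ is bounded away from zero. Thus $p_e\geq c/n$ for some $c>0$ at a visit to $e^-$ at time $n\geq1$. By the conditional Borel--Cantelli lemma, every edge leaving a state of $V$ is crossed infinitely often. Hence $V=\X$, Theorem \ref{thm:DF} applies, and $\tilde P_e>0$. In particular, $N/n$ converges to a strictly positive circulation $\tilde u$.

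Now assume non-degeneracy. If $L_x=0$, then all weights at $x$ are constant, which is excluded. So $L_x(\tilde u)>0$. At visits to $x$ we have $p_e=\mathbb{E}[\tilde P_e\mid e_1,\ldots,e_n]$, and martingale convergence gives $\tilde P_e=\ell_e(\tilde u)/L_x(\tilde u)$. This proves (i). If (ii) or (iii) failed, then $\tilde P_e$ or $\tilde P_e\tilde P_{\bar e}$ would be constant, and so would its conditional expectation.
\end{proof}

In the next two lemmas, the walk is Markov exchangeable and non-degenerate. A \emph{direction} is the set of positive multiples of one of the forms $\ell_e$ or $L_x$. Fix a direction $D$ and a function $\lambda$ on $E$ whose restriction to $Z$ lies in $D$. There are constants such that
\[w_e\propto\lambda\cdot N+a_e\quad\text{if }\ell_e\in D,\qquad W_x\propto\lambda\cdot N+b_x\quad\text{if }L_x\in D.\]
For a closed path $\pi=f_1\cdots f_n$, put $\lambda_i=\sum_{k<i}\lambda(f_k)$ and
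\[\rho_\pi(t)=\prod_{i:\,\ell_{f_i}\in D}(t+\lambda_i+a_{f_i})\Big/\prod_{i:\,L_{f_i^-}\in D}(t+\lambda_i+b_{f_i^-}).\]
Define $d_D(\pi)$ and $s(\pi)$ by $\log\rho_\pi(t)=d_D(\pi)\log t+s(\pi)/t+O(t^{-2})$ as $t\to\infty$. Thus $d_D(\pi)$ is the sum along $\pi$ of $\one\{\ell_e\in D\}-\one\{L_{e^-}\in D\}$. Likewise, $s(\pi)$ is the sum of the shifts in the numerator minus the sum of those in the denominator.

\begin{lemma}\label{lem:factor}
There is a constant $\mu$, and for each $x$ a constant $\theta$, such that every closed path $\pi$ at $x$ satisfies
\begin{equation}\label{eq:moments}
d_D(\pi)=\mu\lambda(\pi),\qquad s(\pi)=\tfrac12\mu\lambda(\pi)^2+\theta\lambda(\pi).
\end{equation}
\end{lemma}

\begin{proof}
Let $P_\pi(N)$ be the predictive probability of $\pi$ after a path to $x$ with counts $N$. For closed paths $\pi,\pi'$ at $x$, exchangeability gives
\[P_\pi(N)P_{\pi'}(N+\pi)=P_{\pi'}(N)P_\pi(N+\pi')\]
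as rational functions on $Z_x$. Affine factors with different directions are coprime. By unique factorization, the factors of direction $D$ agree on the two sides up to a constant. As the $\rho$'s are monic,
\[\frac{\rho_\pi(t+\lambda(\pi'))}{\rho_\pi(t)}=\frac{\rho_{\pi'}(t+\lambda(\pi))}{\rho_{\pi'}(t)}.\]
The logarithm of the left side is
\[d_D(\pi)\lambda(\pi')\,t^{-1}-\bigl(\tfrac12d_D(\pi)\lambda(\pi')^2+s(\pi)\lambda(\pi')\bigr)t^{-2}+O(t^{-3}).\]
Fix $\pi'$ with $\lambda(\pi')\neq0$. Comparing the coefficients of $t^{-1}$ and then of $t^{-2}$ gives \eqref{eq:moments}. The first identity is linear in $\pi$, so it holds on all of $Z$, and $\mu$ does not depend on $x$.
\end{proof}

\begin{lemma}\label{lem:almost}
After rescaling the weights at each state, the walk satisfies Definition \ref{def:colored}, including \eqref{eq:balance}, except that the $a_A$ are only known to be real and
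\begin{equation}\label{eq:almost}
w_e=c_e\bigl(\xi_A+\nabla\phi_A(e)\bigr)\qquad\text{for }e\in A.
\end{equation}
Here $\phi_A$ is a function on $\X$ with $\nabla\phi_A=0$ outside $A$. In particular, $\nabla\phi_A(e)=0$ unless both $e$ and $\bar e$ lie in $A$.
\end{lemma}

\begin{proof}
\emph{Step 1: the directions.} Let $\pi=e\bar e$ be a round trip from $x$ to $y$ and back. Suppose that $L_x(\pi)=0$, so that also $\ell_e(\pi)=0$. By \eqref{eq:moments}, $d_D(\pi)=0$ both for the direction of $\ell_e$ and for that of $L_x$. In view of Lemma \ref{lem:mix}(ii), the first equality forces $L_y\propto\ell_e$ and the second forces $\ell_{\bar e}\propto L_x$. This contradicts (iii), so $L_x(\pi)>0$.

Let $D$ be a direction for which $S=\{x:L_x\in D\}$ is not empty. By (ii), no edge from a state of $S$ has direction $D$. A round trip from $x\in S$ as above has $\lambda(\pi)>0$ and
\[d_D(\pi)=\one\{\ell_{\bar e}\in D\}-1-\one\{y\in S\}\leq0.\]
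Hence $\mu\leq0$. Then no edge between two states outside $S$ has direction $D$, since its round trip would have $d_D>0$. There are two cases.

If $\mu<0$, the displayed quantity is always negative, so no edge at all has direction $D$. Then $d_D=-N_S$, so $L_x\propto N_S$ on $Z$ for $x\in S$. We call $S$ a site.

If $\mu=0$, the displayed quantity always vanishes. Then $S$ contains no edge, and the edges of direction $D$ are exactly the edges into $S$. We call $S$ a \emph{relay class}, and we let $\Y$ be the union of these classes. By (iii), there is no edge from $\Y$ to $\Y$.

Each remaining direction $D$ defines a color $A=\{e:\ell_e\in D\}$. The colors partition the edges that do not end in $\Y$.

\emph{Step 2: colors.} For a color $A$ we have $d_D=N_A$, so we may take $\lambda=\one_A$ and $\mu=1$. Then
\[s(\pi)=\tfrac12\lambda(\pi)(\lambda(\pi)-1)+\sum_{e\in A}a_eN_e(\pi).\]
By \eqref{eq:moments}, there is a constant $a_A$ such that $(a_e-a_A)\one_A(e)$ is a gradient. This is \eqref{eq:almost}.

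\emph{Step 3: sites.} For a site $S$, take $\lambda(e)=\one_S(e^-)$ and $\mu=-1$. The same computation gives a constant $b_S$ such that $e\mapsto\beta(e^-)$ is a gradient, where $\beta(x)=(b_x-b_S)\one_S(x)$. Summing over round trips shows that $\beta(x)=-\beta(y)$ for adjacent $x,y$. If $\beta=0$, then \eqref{eq:balance} holds on $S$ after rescaling.

Otherwise $S=\X$, the graph is bipartite, and $\beta$ is constant on each of its parts $S_1,S_2$. At a state of $S_i$ we have $N_S=2N_{S_i}+\mathrm{const}$. So \eqref{eq:balance} holds after rescaling, with $S_1$ and $S_2$ as the sites.

\emph{Step 4: relay classes.} Each $\ell_e$ is a multiple of some $N_A$ or of some $L_y$ with $y\in\Y$, and the edges leaving $\Y$ are colored. Expanding accordingly, write $L_z=\sum_Ak_z(A)N_A$ with $k_z(A)\geq0$, for every $z\in\X$.

Let $T$ be a relay class, rescaled so that $L_y$ is the same for all $y\in T$. Suppose that $A$ is the color of an edge leaving $T$. The round trip $\pi$ along that edge has exactly one colored edge, so $k_z(A)=L_z(\pi)$ for all $z$. It follows that $k_y$ is the same vector $k_T$ for all $y\in T$. It also follows that $k_x(A)\in\{0,1\}$ for $x\notin\Y$, since $L_x=N_S$ for the site $S$ of $x$.

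The edges leaving $T$ have uncolored reversals, so $\nabla\phi_A$ vanishes on them and $W_y=k_T\cdot\xi$. For $e$ into $T$, write $w_e=c_e(k_T\cdot\xi+\beta_e)$. Take $\lambda=k_T(A)$ on the edges of color $A$ and $\lambda=0$ on uncolored edges. Along a closed path based outside $T$, each entry to $T$ is followed at once by an exit with the same $\lambda_i$. Thus $s(\pi)$ is the sum of the $\beta_e$ over these entries, and \eqref{eq:moments} gives
\[\sum_{e^+\in T}\beta_eN_e=\theta\,\lambda\cdot N\qquad\text{on }Z.\]
Applied to round trips, this shows that $\beta_e=\theta\lambda(\bar e)$ for $e$ into $T$, and that $\theta\lambda(e)=0$ for $e$ not touching $T$. If $\theta=0$, the edges into $T$ satisfy \eqref{eq:colored}.

If $\theta\neq0$, the colors in the support $B$ of $k_T$ occur only on edges leaving $T$. For a neighbor $x$ of $T$ and $A\in B$, we then have $k_x(A)=k_T(A)\sum_{e:x\to T}c_e$. This is positive and hence equals $1$. So $k_T$ is constant on $B$, and we rescale it to $1$. Now $W_y=\mathrm{const}+N_T$ for $y\in T$. For $e$ into $T$, the weight $w_e$ is proportional to a common constant plus the number of earlier entries to $T$. We therefore remove $T$ from $\Y$, declare it a site, and declare the edges into $T$ a new color with $\phi=0$.
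\end{proof}

From here on we use only the conclusion of Lemma \ref{lem:almost}. It also holds, with all $\phi_A=0$, for every balanced colored walk.

Write $A(m)$ for the color of a move $m$, $\bar m$ for its reversal, and $c_m$ for the product of the $c_e$ along it. From a state $z\notin\Y$, the move $m$ has probability $c_m(\xi_{A(m)}+\nabla\phi_{A(m)}(m))/W_z$. Let $k_z(A)$ be the sum of the $c_m$ over the moves of color $A$ from $z$. We call $A$ \emph{available} at $z$ if $k_z(A)>0$. For $z$ in the site $S$,
\begin{equation}\label{eq:W}
b_S+N_S=W_z=\sum_Ak_z(A)\xi_A+\sum_{m\text{ from }z}c_m\nabla\phi_{A(m)}(m).
\end{equation}
Consider the vectors $k(A)=(k_z(A))_z$ and $\one_S$, indexed by $\X\setminus\Y$. Comparing linear parts in \eqref{eq:W} shows that $k(A(m))-\one_{S(m^-)}$ has zero sum along every closed sequence of moves, where $S(z)$ is the site of $z$. In particular, for a move $m$ from $S$ to $S'$,
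\begin{equation}\label{eq:trip}
k(A(m))+k(A(\bar m))=\one_S+\one_{S'}.
\end{equation}

\begin{lemma}\label{lem:Gamma}
Let $m$ be a move from $S$ to $S'\neq S$, with $A=A(m)$ and $A'=A(\bar m)$. Then either $k(A)=\one_S$ and $k(A')=\one_{S'}$, or each of $A$ and $A'$ is available somewhere in $S$ and somewhere in $S'$.
\end{lemma}

\begin{proof}
Suppose that $k(A)$ vanishes on $S'$, so that $k(A')=1$ on $S'$. If some move $m'$ of color $A'$ started in $S$, then by \eqref{eq:trip} it would end at a state $y\in S'$. Again by \eqref{eq:trip}, $k_y(A(\bar m'))=0$, although $\bar m'$ starts at $y$. This is impossible, so $k(A')$ vanishes on $S$ and the first alternative holds. The same argument applies with $m$ and $\bar m$ interchanged.
\end{proof}

By \eqref{eq:trip}, a color is available in at most two sites. If it is available in two, all its moves go between them, and we make it an edge of $\Gamma$ joining them. Every other color is available in a single site $S$, and we make it a loop at $S$. By Lemma \ref{lem:Gamma}, a move with such a color stays in $S$ unless $k(A)=\one_S$. If it leaves $S$ it is a jump, and then its reversal is also a jump. This defines $\Gamma$ and gives Theorem \ref{thm:structure}(i).

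Let $\kappa_S(A)$ be half the number of ends of $A$ at $S$, and put
\[j(A)=k(A)-\sum_S\kappa_S(A)\one_S.\]
The colors of jumps have $j=0$. Call two colors \emph{opposite} if they have the same ends and opposite vectors $j$; a color with $j=0$ is its own opposite. By \eqref{eq:trip}, the colors of $m$ and $\bar m$ are opposite whenever $m$ is not a jump. So every color has an opposite. If $A$ and $A'$ are opposite, then
\begin{equation}\label{eq:opp}
k_z(A)+k_z(A')=2\kappa_S(A)\qquad\text{for }z\in S.
\end{equation}

A \emph{layer} is a connected component of $\X\setminus\Y$ under the moves that are not jumps. By \eqref{eq:opp}, any loop-free path of $\Gamma$ can be followed within a layer, from any state in its initial site, if we allow colors with $j\ne0$ to be replaced by opposite ones. We call this \emph{lifting} the path. In particular, a layer $K$ meets exactly the sites of one component $\Gamma_K$ of $\Gamma$.

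Fix a layer $K$ and a path from $x_0$ into $K$, and consider its continuations without jumps. Below, sums over colors are taken over $\Gamma_K$. For a move $m$ from $S$ to $S'$ that is not a jump,
\[j(A(m))=k(A(m))-\one_S+\tfrac12(\one_S-\one_{S'}).\]
So $j$ has zero sum along closed sequences of such moves. Hence
\[\zeta=\sum_A\xi_Aj(A)\]
is a function $\zeta(z)$ of the current state $z\in K$. Furthermore,
\begin{equation}\label{eq:beta}
\beta_S=b_S+N_S-\sum_A\kappa_S(A)\xi_A
\end{equation}
has the same value at all visits to $S$. Indeed, a loop at $S$, or a departure from $S$ together with the next arrival, adds $1$ both to $N_S$ and to the sum. Writing $\zeta_z$ for the $z$-th coordinate of $\zeta$, we can restate \eqref{eq:W} as
\begin{equation}\label{eq:local}
\zeta_z(z)+\sum_{m\text{ from }z}c_m\nabla\phi_{A(m)}(m)=\beta_S\qquad\text{for }z\in K\cap S.
\end{equation}

Call positive numbers $u=(u_A)$ \emph{symmetric} if, among the colors with any given ends, those with $j=v$ have the same total $u$ as those with $j=-v$, for every vector $v$. The symmetric $u$ form a non-empty open convex subset of a linear space. On the span $\J$ of the $j(A)$, define
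\[\Sigma_u=\sum_Au_Aj(A)j(A)^{\mathsf T},\qquad\langle v,v'\rangle_u=v^{\mathsf T}\Sigma_u^{-1}v',\qquad|v|_u^2=\langle v,v\rangle_u.\]
Let $u(S,S')$ be the total $u$ of the colors between $S$ and $S'$. The next lemma is the conservation law on which both theorems rest.

\begin{lemma}\label{lem:sphere}
For every symmetric $u$, the functions $|\zeta|_u^2$ and $\phi_A$ on $K$ depend only on the site. If $r(S)$ denotes the value of $\Psi=\frac12|\zeta|_u^2+\sum_A\phi_A/u_A$ on $K\cap S$, then
\begin{equation}\label{eq:poisson}
\frac12\sum_{S'\neq S}u(S,S')\bigl(r(S')-r(S)\bigr)=\beta_S+\frac12\sum_Au_A\kappa_S(A)|j(A)|_u^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $z\in K\cap S$. By symmetry of $u$,
\begin{gather*}
\sum_Au_Ak_z(A)=\sum_Au_A\kappa_S(A)=:U_S,\qquad\sum_Au_Ak_z(A)j(A)=\Sigma_u\one_{\{z\}},\\
\sum_Au_Ak_z(A)|j(A)|_u^2=\sum_Au_A\kappa_S(A)|j(A)|_u^2.
\end{gather*}
Consider the Markov chain on $K$ that selects a move $m$ from $z$ with probability $c_mu_{A(m)}/U_S$. It performs $m$, unless $m$ is a jump, in which case it stays at $z$. This chain is irreducible. By symmetry again, it passes from $z$ to a site $S'\neq S$ with probability $u(S,S')/(2U_S)$. So its site is itself an irreducible Markov chain.

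When a move $m$ of color $A$ is selected, $\Psi$ changes by
\[\langle\zeta(z),j(A)\rangle_u+\tfrac12|j(A)|_u^2+\nabla\phi_A(m)/u_A.\]
This also holds for a jump, for which all three terms vanish. Note that $\langle\zeta,\Sigma_u\one_{\{z\}}\rangle_u=\zeta_z$. Averaging over $m$ and using \eqref{eq:local}, we find that $U_S$ times the drift of $\Psi$ at $z$ equals the right side of \eqref{eq:poisson}. In particular, the drift depends only on $S$.

The drift has mean zero under the stationary law, which projects to the stationary law of the chain of sites. Solving the Poisson equation for the latter gives a function $r$ of the site with the same drift. Then $\Psi-r$ is harmonic on the finite set $K$, and hence constant. Absorbing the constant into $r$, we get $\Psi=r$ and \eqref{eq:poisson}.

If $\phi_A$ is not constant on $K$, some move in $K$ and its reversal both have color $A$, so $j(A)=0$. We may then vary $u_A$ alone without affecting the symmetry of $u$ or the norm. Thus each $\phi_A$ depends only on the site, and consequently so does $|\zeta|_u^2$.
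\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:form}]
Consider first a balanced colored walk and multiply its predictive probabilities along a path. The factor $W_y$ gained on entering a relay state cancels on leaving it. The remaining factors give \eqref{eq:path}, which depends only on $N$.

Conversely, let the walk be non-degenerate and Markov exchangeable. By Lemma \ref{lem:almost}, it remains to remove the functions $\phi_A$. Suppose that $\nabla\phi_A(m)\neq0$ for a move $m$. Then $\bar m$ also has color $A$, so $m$ is not a jump and $j(A)=0$. By Lemma \ref{lem:sphere}, $A$ joins two different sites $S$ and $S'$. The function $\phi_A$ is constant along the lift of any path that avoids $A$, so $A$ is a bridge of $\Gamma$. Let $\Gamma_1$ be the side of this bridge containing $S$. Let $A^+$ and $A^-$ be the sets of edges of color $A$ that start in $S$ and in $S'$, respectively.

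Fix a symmetric $u$ and take any path from $x_0$ to a state of $S$. Apply Lemma \ref{lem:sphere} to this path and to the layer in which it ends. Let $o$ be the common value of $\nabla\phi_A$ on the edges of $A^+$ in that layer, so that $r(S')-r(S)=o/u_A$. When we sum \eqref{eq:poisson} over the sites of $\Gamma_1$, all terms on the left cancel except that of the bridge. We obtain
\[\tfrac12o=\sum_{S''\in\Gamma_1}\beta_{S''}+\mathrm{const},\]
where, here and below, the constants depend neither on the path nor on the layer.

Evaluate the right side of \eqref{eq:beta} for the site $S''$ at the end of our path. It equals $\beta_{S''}$ if $S''=S$. Otherwise it equals $\beta_{S''}+\frac12$, since the first arrival at $S''$ will add $\frac12$ to the sum. The moves made from sites of $\Gamma_1$ are those with a color in $\Gamma_1$ and those in $A^+$. Hence
\[\sum_{S''\in\Gamma_1}\beta_{S''}=N_{A^+}-\tfrac12N_A+\mathrm{const}.\]
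(If $x_0\in\Y$, the first edge is not part of a move. By \eqref{eq:trip}, all edges leaving $x_0$ have colors that are loops at one common site, so this only changes the constant.)

It follows that $\xi_A+o=2N_{A^+}+\mathrm{const}$. Thus every $e\in A^+$ has a weight proportional to $a_{A^+}+N_{A^+}$, for a single constant $a_{A^+}$. The same holds for $A^-$. We may therefore replace $A$ by the two colors $A^+$ and $A^-$, both with $\phi=0$, and the conclusion of Lemma \ref{lem:almost} remains true. Repeating the argument, with $\Gamma$ redefined each time, removes all non-constant $\phi_A$ in finitely many steps. Finally, $a_A>0$, because the weight is positive at the first crossing of color $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Part (i) was proved above. For (ii), fix the path up to the given time and the layer $K$ in which it ends. All $\phi_A$ vanish, so at a state $z\in K\cap S$ the color $A$ is drawn with probability proportional to
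\[\bigl(\kappa_S(A)+j_z(A)\bigr)\xi_A.\]
We must show that these are the probabilities of a gated walk. Colors with $j(A)=0$, which include the colors of jumps, have rate $1/2$ at each end. They will belong to no network.

\emph{Step 1: networks.} Link two colors $A,B$ with non-zero $j$ if $\langle j(A),j(B)\rangle_u$ is not identically zero in $u$. Let $\C$ be a connected class of this relation. It is closed under taking opposites. Different classes span orthogonal subspaces of $\J$, so every $v\in\J$ has a component $v^\C$, which does not depend on $u$. In particular, $\zeta^\C=\sum_{A\in\C}\xi_Aj(A)$. We need two facts.

(F1) \emph{The class $\C$ cannot be split into two non-empty parts whose vectors span linearly independent subspaces.} Otherwise $\Sigma_u$ would be block-diagonal, and the two parts would be orthogonal for all $u$.

(F2) \emph{If $v\in\J$, $A\in\C$ and $\langle v,j(A)\rangle_u=0$ for all symmetric $u$, then $v^\C=0$.} To see this, increase $u_B$ and $u_{B'}$ at unit rate, for a pair of opposite colors in $\C$. This preserves symmetry, and differentiation gives
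\[\langle v,j(B)\rangle_u\,\langle j(B),j(A)\rangle_u=0\qquad\text{for all symmetric }u.\]
Both factors are rational in $u$, so one of them vanishes identically. Thus $\langle v,j(B)\rangle_u\equiv0$ for every $B$ linked to $A$, and by induction for every $B\in\C$. This proves (F2).

\emph{Step 2: gates.} Let $A\in\C$ have ends at $S$ and $S'$, and suppose that it is available at $z\in K\cap S$. A move of color $A$ from $z$ adds $j(A)$ to $\zeta$. By Lemma \ref{lem:sphere},
\[2\langle\zeta(z),j(A)\rangle_u+|j(A)|_u^2\]
depends only on $S$, $S'$ and $u$. By \eqref{eq:opp}, either $A$ or an opposite color is available at any $z'\in K\cap S$. Subtracting the two expressions and using (F2), we get
\begin{equation}\label{eq:pm}
\zeta^\C(z')=\begin{cases}\zeta^\C(z)&\text{if }A\text{ is available at }z',\\-\zeta^\C(z)&\text{if a color opposite to }A\text{ is available at }z'.\end{cases}
\end{equation}

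For each site $S$ of $\C$, choose $z_S\in K\cap S$ and put $\zeta^S=\zeta^\C(z_S)$. Let $P$ be the set of sites of $\C$ with $\zeta^S\neq0$. At the other sites of $\C$, $\zeta^\C$ vanishes. For $S\in P$ and $z\in K\cap S$, we have $\zeta^\C(z)=\varepsilon_z\zeta^S$ for a unique sign $\varepsilon_z$.

Place a gate at each $S\in P$. Give the ends of $A\in\C$ at $S$ the sign $\sigma_S(A)=1$ if $A$ is available at $z_S$, and $\sigma_S(A)=-1$ otherwise. By \eqref{eq:pm}, exactly one of any two opposite colors with an end at $S$ is available at $z$, namely the one with $\sigma_S=\varepsilon_z$. Put $g_S(A)=2\kappa_S(A)\sigma_S(A)$, with $g_S(A)=0$ if $A$ has no end at $S$. Then \eqref{eq:opp} gives
\begin{equation}\label{eq:rates}
j_z(A)=\tfrac12\varepsilon_zg_S(A)\qquad\text{for }A\in\C,\ z\in K\cap S,\ S\in P.
\end{equation}
So the ends of sign $\varepsilon_z$ have rate $1$ and the others have rate $0$. The charge $\sum_{A\in\C}g_S(A)\xi_A$ equals $q_S(\zeta^\C)$, where $q_S$ is the linear form $v\mapsto2v_{z_S}$. We are free to reverse a gate, by changing the signs of $\zeta^S$, $\sigma_S$, $q_S$ and the $\varepsilon_z$ together.

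A move of color $A\in\C$ from $S$ to $S'$ starts with $\zeta^\C=\sigma_S(A)\zeta^S$. Its reversal has an opposite color, so the move ends with $\zeta^\C=-\sigma_{S'}(A)\zeta^{S'}$. Here a term is read as zero if its site is not in $P$. Hence
\begin{equation}\label{eq:steps}
j(A)=-\sum_{S\in P}g_S(A)\,\zeta^S\qquad\text{for }A\in\C.
\end{equation}
If only an opposite of $A$ is available in $K$, the formula follows by changing signs. In particular, every color of $\C$ has an end in $P$.

By \eqref{eq:rates} and \eqref{eq:steps}, a combination $\sum_{A\in\C}t_Aj(A)$ vanishes if and only if $(t_A)$ is orthogonal to every $g_S$. Suppose that $P$ splits into two non-empty parts with no color of $\C$ between them. Then $\C$ splits according to the part that a color touches, and the two sets of colors have independent spans. This contradicts (F1). So $P$ is connected by colors of $\C$, and $\C$ is connected.

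\emph{Step 3: the three kinds.} Applying $q_{S'}$ to \eqref{eq:steps} gives
\begin{equation}\label{eq:rel}
g_{S'}=-\sum_{S\in P}q_{S'}(\zeta^S)\,g_S\qquad\text{for }S'\in P.
\end{equation}
Lifting a path outside $\C$ does not change $\zeta^\C$. Therefore
\begin{equation}\label{eq:outside}
\zeta^S=\pm\zeta^{S'}\qquad\text{whenever the sites }S,S'\text{ of }\C\text{ are joined outside }\C.
\end{equation}

We also use a standard argument for signed graphs \cite{Zs}. Suppose that $\sum_{S\in P}t_Sg_S$, with $t\neq0$, vanishes on all colors of $\C$ that have both ends in $P$. Each such color gives $t_S\sigma_S(A)+t_{S'}\sigma_{S'}(A)=0$. Since $P$ is connected, $|t_S|$ is constant and $t$ is unique up to a scalar. After reversing some gates, $t$ is constant, and each of these colors has ends of opposite signs.

\emph{Case 1: the $g_S$ are linearly dependent.} By the preceding argument, we may assume that the relations among them are the multiples of $\sum_Sg_S=0$. No color of $\C$ can then have exactly one end in $P$, so $\C$ is directed. By \eqref{eq:rel}, there is a vector $\gamma$ with
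\[q_{S'}(\zeta^S)=\gamma_{S'}-\one\{S=S'\}.\]
The charges sum to zero, so $\gamma$ has sum $1$. Thus the charge vector at $z\in K\cap S$ is $\varepsilon_z(\gamma-\delta_S)$, which is \eqref{eq:charge}. If $S\neq S'$ are joined outside $\C$, then \eqref{eq:outside} gives $\gamma-\delta_S=\pm(\gamma-\delta_{S'})$, and hence $\gamma=\frac12(\delta_S+\delta_{S'})$. So there is at most one such pair, and $\C$ is of kind (b) or (c).

\emph{Case 2: the $g_S$ are linearly independent.} Now \eqref{eq:rel} gives $q_{S'}(\zeta^S)=-\one\{S=S'\}$. So the charge vector at $z\in K\cap S$ is $-\varepsilon_z\delta_S$ for $S\in P$, and it is zero at the other sites of $\C$. By \eqref{eq:outside}, no site of $P$ is joined outside $\C$ to another site of $\C$. If $j_z$ vanishes on $\C$ for all $z\in K$ outside the sites of $P$, then the ends of $\C$ outside $P$ have rate $1/2$, and $\C$ is of kind (a).

Otherwise, $j_z$ is non-zero on $\C$ for some $z\in K\cap S_0$ with $S_0\notin P$. By \eqref{eq:steps}, the restriction of $j_z$ to $\C$ is a combination of the $g_S$. It vanishes on all colors with no end at $S_0$. After reversing gates, it is therefore a non-zero multiple of $\sum_{S\in P}g_S$. Consequently $S_0$ is the only site of $\C$ outside $P$.

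Add a gate at $S_0$ by setting $g_{S_0}=-\sum_{S\in P}g_S$. Then $\C$ is directed, and no two of its sites are joined outside it. The charge vector is $\varepsilon_z(\delta_{S_0}-\delta_S)$ at $S\in P$ and zero at $S_0$. By the uniqueness of $t$ up to a scalar, every $z\in K\cap S_0$ has $j_z=\frac12t_zg_{S_0}$ on $\C$ for some number $t_z$. Since $k_z\geq0$, we have $|t_z|\leq1$. So $\C$ is of kind (c) with $\gamma=\delta_{S_0}$, and $t_z$ is the bias at $z$.

In every case the rates are those of Definition \ref{def:gated}. The condition on the initial charges also holds, as we see by lifting a path outside $\C$ from the current site to a site of $\C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:factor}]
Take a path that stops on its first entry to a site of a given component of $\Gamma$. At that time, the counts of all colors and sites of the component are zero. Apply Theorem \ref{thm:structure}(ii) from that time. Every site of the component can be reached without a jump, so comparing \eqref{eq:balance} with Proposition \ref{prop:gated} gives \eqref{eq:b}.
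\end{proof}

\section{Discussion}\label{sec:discussion}

On a finite connected undirected graph, every non-degenerate Markov exchangeable linear rule is a balanced colored walk, and between jumps it is a gated walk. Conversely, all balanced colored walks are Markov exchangeable. In particular, a color is shared by at most two sites, however non-local the reinforcement matrix is allowed to be. For exchangeable sequences with finitely many colors, \cite{SS} shows that arbitrary linear reinforcement leads back to the P\'olya urn. For Markov chains, it leads to the known models and also to networks with two terminals.

We have not classified degenerate walks, in which the prior fixes some transition or round-trip probability. Directed graphs are not covered either, since \eqref{eq:trip} depends on round trips. Finally, our state space is finite, whereas \cite{SS} allows any Polish space of colors. Finiteness enters Lemma \ref{lem:sphere} through the constancy of harmonic functions, so a measure-valued version may need a recurrence assumption.

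\end{document}
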